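# A Brownian Sheet Proof of the Limiting Null for Robust Change-Point Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Jiang, Wang and Shao (2022). That theorem identifies the null distribution of two self-normalized change-point statistics, first as the dimension $p$ diverges with the sample size $n$ fixed, and then as $n$ diverges. We show that the Gaussian processes in the two limits are increments of a single Brownian sheet, over rectangles whose corners differ by at most $1/n$. The passage from one limit to the other then follows from path continuity and needs no tightness argument. On a random grid, the construction also proves the version of the theorem for randomly scaled data, with no moment condition on the scale for the spatial sign test.

*Keywords:* Brownian Sheet, Change Points, High Dimensional Data, Self-Normalization, Spatial Sign

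## 1 Introduction

Tests for a dense change in a high-dimensional mean are often built from the two-sample U-statistic of Chen and Qin (2010). Wang et al. (2022) combined it with the self-normalization of Shao and Zhang (2010), and found a pivotal limit $\mathcal T$ when $n$ and $p$ diverge together. Jiang, Wang and Shao (2022), JWS hereafter, made the test robust by using spatial signs as in Chakraborty and Chaudhuri (2017). Their main result, Theorem 3.1 there, requires only second moments. It says that both statistics have a pivotal limit $\mathcal T_n$ as $p\to\infty$, and that $\mathcal T_n$ converges in distribution to $\mathcal T$.

The long part of their argument is the limit in $n$, for which they refer to the proof of their Theorem 3.4 on randomly scaled data. That proof finds the limit of a nine-term covariance formula, bounds eighth moments of increments through a ten-term decomposition, and invokes a tightness argument of Wang et al. (2022). We know of no other written proof. One could instead deduce the limit in $n$ from the joint limit theorem of Wang et al. (2022), but that theorem also rests on a process convergence argument.

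We make three contributions. First, we replace process convergence by an exact coupling. The covariances that define $\mathcal T_n$ and $\mathcal T$ are both areas of intersections of rectangles. All these variables can therefore be built from one Brownian sheet, on which $\mathcal T_n\to\mathcal T$ almost surely. Second, we verify that the limiting self-normalizer is positive at all split points simultaneously. The continuous mapping step in JWS needs this but leaves it implicit. Third, we recover their Theorem 3.4 under weaker assumptions. It requires $\mathbb E R^4+\mathbb E R^{-4}<\infty$ for the random scale $R$. We need no moments for the spatial sign statistic, and only $\mathbb E R^{-2}<\infty$ for the other statistic.

Several ingredients are borrowed. Our fixed-$n$ argument streamlines that of JWS, who use the joint normal limit of the inner products in proving their Theorem 3.4(i). Replacing norms by their limits follows Chakraborty and Chaudhuri (2017). Identity (S.2) below is the decomposition used by Wang et al. (2022) and JWS. Representing an intersection covariance by white noise is a standard device (Khoshnevisan, 2002), although we have not seen it applied to these limits. Pešta and Wendler (2020) bound the denominators of other self-normalized statistics away from zero.

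Section 2 recalls the statistics, Section 3 states the theorems and Section 4 concludes. The supplement contains the proofs. We write $\to_p$ and $\overset{\mathcal D}{\to}$ for convergence in probability and in distribution, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\wedge,\vee$ for minimum and maximum.

## 2 Test Statistics

The observations are $Y_i=\mu_i+X_i\in\mathbb R^p$, $1\le i\le n$, where the $X_i$ are i.i.d. and centered with covariance $\Sigma$. The null hypothesis is $H_0:\mu_1=\cdots=\mu_n$. Put $S(x)=x/\|x\|$ for $x\neq0$, and $S(0)=0$.

Let $\mathcal J_n$ be the set of integer triples $(k,l,m)$ with $1\le l<k$ and $k+2\le m\le n$. Each triple has a *left block* $\{l,\dots,k\}$ and a *right block* $\{k+1,\dots,m\}$. Write $\sum^*$ for the sum over $j_1\ne j_3$ in the left block and $j_2\neq j_4$ in the right block, and set

$$D(k;l,m)=\sum\nolimits^*(Y_{j_1}-Y_{j_2})'(Y_{j_3}-Y_{j_4}),\qquad D^{(s)}(k;l,m)=\sum\nolimits^*S(Y_{j_1}-Y_{j_2})'S(Y_{j_3}-Y_{j_4}).$$

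For $n\ge 8$ and a real array $d$ indexed by $\mathcal J_n$, define

$$V_n(d;k)=\frac1n\sum_{t=2}^{k-2}d(t;1,k)^2+\frac1n\sum_{t=k+2}^{n-2}d(t;k+1,n)^2,\qquad \Phi_n(d)=\max_{4\le k\le n-4}\frac{d(k;1,n)^2}{V_n(d;k)},$$

with $\Phi_n(d)=0$ if a denominator vanishes. Note that $\Phi_n(cd)=\Phi_n(d)$ for $c\ne0$. The two statistics are

$$T_n=\Phi_n(D),\qquad T_n^{(s)}=\Phi_n(D^{(s)}).$$

JWS first display $T_n$ with the range $2\le k\le n-3$, but their limit $\mathcal T_n$ and their proofs use $4\le k\le n-4$, as we do. Our proof also covers the wider range, provided it is used in $\mathcal T_n$ too.

## 3 Theoretical Properties

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$.

**Definition 3.1** ($\rho$-mixing). The mixing coefficients of $(\xi_t)_{t\ge1}$ are
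$$\rho(d)=\sup_{k\ge1}\rho\big(\sigma(\xi_t:t\le k),\sigma(\xi_t:t\ge k+d)\big).$$
The sequence is $\rho$-mixing when $\rho(d)\to0$.

### 3.1 Assumptions

**Assumption 3.1.** Each $X_i$ consists of the first $p$ terms of a sequence $(X_{i,t})_{t\ge1}$. These sequences are independent copies of a strictly stationary $\rho$-mixing sequence with mean $0$ and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.2.** $\sum_{k\ge1}\rho(2^k)<\infty$.

These are the assumptions of JWS, with the implicit condition $\sigma^2>0$ written out.

### 3.2 Limiting Null

Let $Q_n(l/n,m/n)$, $1\le l<m\le n$, be centered and jointly Gaussian with

$$\mathrm{Cov}\Big(Q_n\big(\tfrac{l_1}n,\tfrac{m_1}n\big),Q_n\big(\tfrac{l_2}n,\tfrac{m_2}n\big)\Big)=\frac{q(q+1)}{n^2}\mathbf 1(q>0),\qquad q=(m_1\wedge m_2)-(l_1\vee l_2).\tag{1}$$

This is the process of JWS at the grid points, which are the only points that enter their limit. Let $\mathcal T_n=\Phi_n(G_n)$, where the array $G_n$ has $(k,l,m)$ entry

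$$\frac{(m-l)(m-k-1)}{n^2}Q_n\big(\tfrac ln,\tfrac kn\big)+\frac{(m-l)(k-l)}{n^2}Q_n\big(\tfrac{k+1}n,\tfrac mn\big)-\frac{(k-l)(m-k-1)}{n^2}Q_n\big(\tfrac ln,\tfrac mn\big).\tag{2}$$

Next, let $Q$ be the continuous centered Gaussian process on $[0,1]^2$ with

$$\mathrm{Cov}\big(Q(a_1,b_1),Q(a_2,b_2)\big)=\big((b_1\wedge b_2)-(a_1\vee a_2)\big)^2\,\mathbf 1(b_1\wedge b_2>a_1\vee a_2).\tag{3}$$

For $0\le a\le r\le b\le1$, put

$$G(r;a,b)=(b-a)(b-r)Q(a,r)+(b-a)(r-a)Q(r,b)-(r-a)(b-r)Q(a,b),\tag{4}$$

and define

$$V(r)=\int_0^rG(u;0,r)^2du+\int_r^1G(u;r,1)^2du,\qquad \mathcal T=\sup_{0<r<1}\frac{G(r;0,1)^2}{V(r)}.$$

**Theorem 3.1** (JWS, Theorem 3.1). *Under $H_0$ and Assumptions 3.1 and 3.2:*

*(i) for each fixed $n\ge8$, $T_n^{(s)}\overset{\mathcal D}{\to}\mathcal T_n$ and $T_n\overset{\mathcal D}{\to}\mathcal T_n$ as $p\to\infty$;*

*(ii) $\mathcal T_n\overset{\mathcal D}{\to}\mathcal T$ as $n\to\infty$.*

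The idea behind our proof of (ii) is that (3) is the area of a square, while (1) is the area of a rectangle with sides $(q+1)/n$ and $q/n$.

### 3.3 Analysis Under Stronger Dependence Structure

We now turn to the randomly scaled model of Chakraborty and Chaudhuri (2017).

**Assumption 3.3.** $Y_i=\mu_i+X_i/R_i$, where the $X_i$ satisfy Assumptions 3.1 and 3.2. The $R_i$ are i.i.d. copies of a positive random variable $R$ and are independent of the $X_i$.

Write $\mathcal R_n=(R_1,\dots,R_n)$. Let $Z_{ij}=Z_{ji}$, $i<j$, be i.i.d. $\mathcal N(0,1)$ and independent of $\mathcal R_n$. For positive weights $w_{ij}$, define

$$H_w(k;l,m)=\sum\nolimits^*\big(w_{j_1j_2}w_{j_3j_4}Z_{j_1j_3}-w_{j_1j_2}w_{j_4j_3}Z_{j_1j_4}-w_{j_2j_1}w_{j_3j_4}Z_{j_2j_3}+w_{j_2j_1}w_{j_4j_3}Z_{j_2j_4}\big).\tag{5}$$

Denote $\Phi_n(H_w)$ by $\mathcal T_n^{(\mathcal R_n)}$ when $w_{ij}=1/R_i$, and by $\mathcal T_n^{(\mathcal R_n,s)}$ when $w_{ij}=R_j/(R_i^2+R_j^2)^{1/2}$.

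**Theorem 3.2.** *Under $H_0$ and Assumption 3.3:*

*(i) for each fixed $n\ge8$, $T_n^{(s)}\overset{\mathcal D}{\to}\mathcal T_n^{(\mathcal R_n,s)}$ and $T_n\overset{\mathcal D}{\to}\mathcal T_n^{(\mathcal R_n)}$ as $p\to\infty$;*

*(ii) $\mathcal T_n^{(\mathcal R_n,s)}\overset{\mathcal D}{\to}\mathcal T$ as $n\to\infty$. If $\mathbb ER^{-2}<\infty$, then also $\mathcal T_n^{(\mathcal R_n)}\overset{\mathcal D}{\to}\mathcal T$.*

This contains Theorem 3.4 of JWS. It also covers two designs in their simulations that their moment conditions exclude: multivariate $t_3$ data for both statistics, and exponentially distributed $R$ for $T_n^{(s)}$.

## 4 Conclusion

The fixed-$n$ limit is a continuous mapping statement about finitely many inner products, and the sequential limit is a Riemann sum approximation along one path of a Brownian sheet. Random scaling only perturbs the grid, up to negligible errors. We have not treated the power theorems of JWS. The coupling also does not address the joint asymptotics of Wang et al. (2022), where the array is not yet Gaussian as $n$ grows.

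# Supplement

Section S.1 proves the theorems, and Section S.2 proves the two lemmas they use. Besides standard textbook tools, we use the following classical facts.

**(F1)** (Csáki–Fischer; see Bradley, 2007, Vol. 1, Theorem 6.1.) If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $1\le i\le n$, are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\max_i\rho(\mathcal A_i,\mathcal B_i)$.

**(F2)** (Ibragimov, 1975, Theorem 2.2.) Let $(\eta_t)$ be real, strictly stationary, centered and square integrable, with $\sum_k\rho(2^k)<\infty$. If $s_p^2=\mathrm{Var}(\sum_{t\le p}\eta_t)\to\infty$, then $s_p^{-1}\sum_{t\le p}\eta_t\overset{\mathcal D}{\to}\mathcal N(0,1)$. JWS rely on the same scalar theorem.

**(F3)** (Brownian sheet; see Khoshnevisan, 2002.) There is a centered Gaussian process $B$ on $[0,1]^2$ with continuous paths and $\mathrm{Cov}(B(s,t),B(s',t'))=(s\wedge s')(t\wedge t')$. For a rectangle $A=(a,b]\times(c,d]$, write
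$$B(A)=B(b,d)-B(a,d)-B(b,c)+B(a,c).$$
Then $\mathrm{Cov}(B(A),B(A'))$ is the area of $A\cap A'$.

**(F4)** (McDiarmid, 1989; needed only for Theorem 3.2.) Let $f$ be a function of at most $n$ independent variables. If changing any one variable changes $f$ by at most $L$, then $P(|f-\mathbb Ef|>x)\le2\exp\{-2x^2/(nL^2)\}$.

For an array $d$ on $\mathcal J_n$, we write
$$\|d-G\|_n=\max_{(k,l,m)\in\mathcal J_n}\big|d(k;l,m)-G(k/n;l/n,m/n)\big|.$$

## S.1 Proofs of Theorems

### S.1.1 Proof of Theorem 3.1

(i) Put $U_{ij}=X_i'X_j/\|\Sigma\|_F$. Under $H_0$,

$$\|\Sigma\|_F^{-1}D(k;l,m)=\sum\nolimits^*(U_{j_1j_3}-U_{j_1j_4}-U_{j_2j_3}+U_{j_2j_4}).\tag{S.1}$$

The four indices are distinct, so no $U_{ii}$ occurs. The array $2p\sigma^2\|\Sigma\|_F^{-1}D^{(s)}$ is given by the same finite sum, with each summand multiplied by
$$\frac{2p\sigma^2}{\|X_{j_1}-X_{j_2}\|\,\|X_{j_3}-X_{j_4}\|}.$$
By Lemma S.2.1(a), almost surely these factors are defined for large $p$ and tend to $1$. By Lemma S.2.1(b), both arrays therefore converge in distribution to the array $H$ obtained from (S.1) by replacing each $U_{ij}$ with $Z_{ij}$.

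The coefficient of $Z_{ij}$ in $H(k;l,m)$ is

- $2(m-k)(m-k-1)$ if $i$ and $j$ are both in the left block;
- $2(k-l+1)(k-l)$ if both are in the right block;
- $-2(k-l)(m-k-1)$ if one is in each block.

In particular, for $k\ge4$ the variable $Z_{12}$ has a nonzero coefficient in $H(2;1,k)$. Hence $nV_n(H;k)\ge H(2;1,k)^2>0$ almost surely. (For the wider range mentioned in Section 2, use $H(k+2;k+1,n)$ when $k=2,3$.) Thus $\Phi_n$ is almost surely continuous at $H$, and both statistics converge in distribution to $\Phi_n(H)$.

With $Z[l,m]=\sum_{l\le i<j\le m}Z_{ij}$, the same three coefficients give

$$\tfrac12H(k;l,m)=(m-l)(m-k-1)Z[l,k]+(m-l)(k-l)Z[k+1,m]-(k-l)(m-k-1)Z[l,m].\tag{S.2}$$

The sums $Z[l_1,m_1]$ and $Z[l_2,m_2]$ share $q(q+1)/2$ terms if $q>0$, and none otherwise. So $\sqrt2Z[l,m]/n$ has covariance (1). By (2) and (S.2), $H$ has the law of $\sqrt2n^3G_n$, and $\Phi_n(H)$ has the law of $\mathcal T_n$.

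(ii) Take one Brownian sheet $B$ and set

$$Q(a,b)=B\big((a,b]\times(a,b]\big),\qquad Q_n\big(\tfrac ln,\tfrac mn\big)=B\Big(\big(\tfrac{l-1}n,\tfrac mn\big]\times\big(\tfrac ln,\tfrac mn\big]\Big),\tag{S.3}$$

with $Q(a,b)=0$ for $a\ge b$. Two of the squares intersect in area (3). Two of the rectangles intersect in a rectangle with sides $(q+1)/n$ and $q/n$ if $q>0$, and are disjoint otherwise, which gives (1). So (S.3) realizes $Q$ and every $Q_n$ with exactly the required laws.

Compare (2) with (4) at $(r,a,b)=(k/n,l/n,m/n)$. Corresponding coefficients differ by at most $1/n$, and so do the corners of corresponding rectangles. Every path of $B$ is bounded and uniformly continuous, so $\|G_n-G\|_n\to0$. Lemma S.2.2 now gives $\mathcal T_n=\Phi_n(G_n)\to\mathcal T$ almost surely. $\qquad\blacksquare$

### S.1.2 Proof of Theorem 3.2

(i) Condition on $\mathcal R_n$. For $w_{ij}=1/R_i$ we have $Y_i-Y_j=w_{ij}X_i-w_{ji}X_j$. For $w_{ij}=R_j/(R_i^2+R_j^2)^{1/2}$, Lemma S.2.1(a) gives
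$$\sigma\sqrt p\,S(Y_i-Y_j)=(1+o(1))(w_{ij}X_i-w_{ji}X_j)\quad\text{almost surely},$$
where the $o(1)$ is a scalar. By Lemma S.2.1(b), the arrays $\|\Sigma\|_F^{-1}D$ and $p\sigma^2\|\Sigma\|_F^{-1}D^{(s)}$ converge in conditional distribution to the respective arrays $H_w$.

The coefficient of $Z_{12}$ in $H_w(2;1,k)$ is positive, so $\Phi_n$ is again almost surely continuous at the limit. This proves the claim conditionally on $\mathcal R_n$, and dominated convergence removes the conditioning.

(ii) *Step 1: weights depending on one index.* Let $h_i=h(R_i)>0$ with $\mathbb Eh_1^2<\infty$, and write $H_h$ for (5) with $w_{ij}=h_i$. This is the array $H$ with $h_ih_jZ_{ij}$ in place of $Z_{ij}$. Set
$$v_n=\sum_{j\le n}h_j^2,\qquad \tau_i=v_n^{-1}\sum_{j\le i}h_j^2,\qquad I_i=(\tau_{i-1},\tau_i].$$
By the strong law, almost surely $v_n/n\to\mathbb Eh_1^2>0$ and $\delta_n:=\max_{0\le i\le n}|\tau_i-i/n|\to0$.

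Take $B$ independent of the $R_i$, define $Q$ by (S.3), and for each $n$ realize
$$Z_{ij}=\frac{B(I_i\times I_j)+B(I_j\times I_i)}{\sqrt{2|I_i||I_j|}},\qquad i<j,$$
where $|I_i|=h_i^2/v_n$ is the length of $I_i$. Given $\mathcal R_n$, these variables are i.i.d. $\mathcal N(0,1)$, as required. Adding up the off-diagonal cells of a square gives

$$\frac{\sqrt2}{v_n}\sum_{l\le i<j\le m}h_ih_jZ_{ij}=Q(\tau_{l-1},\tau_m)-(M_m-M_{l-1}),\qquad M_m=\sum_{i\le m}B(I_i\times I_i).\tag{S.4}$$

Given $\mathcal R_n$, the summands of $M_m$ are independent and centered. Kolmogorov's maximal inequality yields
$$P\Big(\max_{m\le n}|M_m|>\epsilon\,\Big|\,\mathcal R_n\Big)\le\epsilon^{-2}\sum_i|I_i|^2\le\epsilon^{-2}(n^{-1}+2\delta_n)\to0.$$
Since $Q$ is uniformly continuous, (S.4) equals $Q(l/n,m/n)+o_p(1)$ uniformly in $l<m$. Identity (S.2), applied to $h_ih_jZ_{ij}$, then gives

$$\big\|H_h/(\sqrt2n^2v_n)-G\big\|_n\to_p0.\tag{S.5}$$

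Every subsequence has a further subsequence along which (S.5) holds almost surely. Lemma S.2.2 therefore gives $\Phi_n(H_h)\to_p\mathcal T$. The choice $h(x)=1/x$ proves the claim for $\mathcal T_n^{(\mathcal R_n)}$.

*Step 2: spatial sign weights.* Let $w_{ij}=R_j/(R_i^2+R_j^2)^{1/2}$ and $h(x)=\mathbb E[R/(x^2+R^2)^{1/2}]$. Both take values in $(0,1)$, so Step 1 applies to this $h$ whatever the law of $R$.

Fix $(k,l,m)\in\mathcal J_n$ and $l\le i<i'\le m$. By (5), the coefficient of $Z_{ii'}$ in $(H_w-H_h)(k;l,m)$ is
$$c=\pm2\sum_{j,j'}\big(w_{ij}w_{i'j'}-h_ih_{i'}\big).$$
Here $j$ runs over the block not containing $i$, $j'$ runs over the block not containing $i'$, and $i,i',j,j'$ are distinct. Given $R_i$ and $R_{i'}$, every summand has mean zero. Changing one other $R_t$ affects at most $2n$ summands, so it changes $c$ by at most $4n$. Applying (F4) conditionally,
$$P(|c|>n^{5/3})\le2\exp(-n^{1/3}/8).$$

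There are at most $n^5$ such coefficients. When all are at most $n^{5/3}$ in absolute value, each entry of $n^{-3}(H_w-H_h)$ is, given $\mathcal R_n$, centered normal with variance at most $n^{-6}n^2n^{10/3}=n^{-2/3}$. There are at most $n^3$ entries, so
$$P\Big(n^{-3}\max_{\mathcal J_n}|H_w-H_h|>\epsilon\Big)\le2n^5e^{-n^{1/3}/8}+2n^3e^{-\epsilon^2n^{2/3}/2}\to0.$$
Since $v_n/n$ has a positive limit, (S.5) also holds with $H_w$ in place of $H_h$. As in Step 1, $\Phi_n(H_w)\to_p\mathcal T$. $\qquad\blacksquare$

## S.2 Auxiliary Lemmas

**Lemma S.2.1.** *Under Assumptions 3.1 and 3.2, with $n$ fixed and $p\to\infty$:*

*(a) $p^{-1}X_i'X_j\to\sigma^2\mathbf 1(i=j)$ almost surely;*

*(b) $(X_i'X_j/\|\Sigma\|_F)_{i<j}\overset{\mathcal D}{\to}(Z_{ij})_{i<j}$, a vector of i.i.d. $\mathcal N(0,1)$ variables.*

*Proof.* The vector sequence $(X_{1,t},\dots,X_{n,t})_{t\ge1}$ is strictly stationary, and by (F1) its mixing coefficients are $\rho(d)$. In particular it is ergodic, and the ergodic theorem gives (a).

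For (b), take constants with $\sum_{i<j}a_{ij}^2=1$ and set $\eta_t=\sum_{i<j}a_{ij}X_{i,t}X_{j,t}$. This sequence is strictly stationary with mixing coefficients at most $\rho(d)$. By independence of the $X_i$, it is centered and square integrable.

For $i<j$ we have $\mathbb E(X_i'X_j)^2=\|\Sigma\|_F^2$. Inner products for two different pairs are uncorrelated, because some index occurs only once in their product. Hence
$$\mathrm{Var}\Big(\sum_{t\le p}\eta_t\Big)=\mathrm{Var}\Big(\sum_{i<j}a_{ij}X_i'X_j\Big)=\|\Sigma\|_F^2\ge p\sigma^4\to\infty.$$
Now (F2) and the Cramér–Wold device give (b). $\qquad\blacksquare$

**Lemma S.2.2.** *Almost every path of $Q$ has the following two properties.*

*(a) $\min_{0\le r\le1}V(r)>0$.*

*(b) If arrays $d_n$ satisfy $\|d_n-G\|_n\to0$ along some sequence of $n\to\infty$, then $\Phi_n(d_n)\to\mathcal T$ along that sequence.*

*Proof.* (a) The function $V$ is continuous and $V(0)=V(1)$. So if its minimum is zero, then $V(r)=0$ for some $r>0$, and $G(u;0,r)=0$ for all $u\in(0,r)$. By (4), this says
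$$r(r-u)\,\frac{Q(0,u)}u=(r-u)Q(0,r)-rQ(u,r).$$
The right side tends to $0$ as $u\downarrow0$. Whatever $r$ is, the path therefore lies in the event
$$E=\{jQ(0,1/j)\to0\text{ as }j\to\infty\}.$$
By (3), each $jQ(0,1/j)$ is standard normal. Fatou's lemma gives $P(E)\le P(|\mathcal N(0,1)|\le\epsilon)$ for every $\epsilon>0$, so $P(E)=0$.

(b) The function $G$ is bounded and uniformly continuous on $\{0\le a\le r\le b\le1\}$. Hence, uniformly in $k$,
$$d_n(k;1,n)=G(k/n;0,1)+o(1),\qquad V_n(d_n;k)=V(k/n)+o(1).$$
The second relation holds because, up to a uniform $o(1)$, each sum in $V_n(d_n;k)$ is a Riemann sum of mesh $1/n$ for the corresponding integral in $V(k/n)$, with at most three terms left out.

By (a), $\Phi_n(d_n)=\max_kF(k/n)+o(1)$, where $F(r)=G(r;0,1)^2/V(r)$ is continuous on $[0,1]$. Every $r\in[0,1]$ is within $4/n$ of an admissible $k/n$, so this maximum tends to $\sup_{0<r<1}F(r)=\mathcal T$. $\qquad\blacksquare$
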